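# Injected Counts for Graph Neural Networks: Exactly What They Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often strengthened by giving them precomputed pattern counts. Jin, Bronstein, Ceylan and Lanzinger (2024) proved that injecting the homomorphism basis of a graph motif parameter is usually strictly more expressive than injecting the parameter. Their theorem concerns one connected parameter, supplied at graph level. We replace this separation by a classification, and extend it to features supplied at node level. For every $k$ and every finite set of node-level subgraph counts of 2-connected patterns, we determine all graph motif parameters that $k$-WL expresses with these features. We do the same for homomorphism counts of such patterns, and for arbitrary finite sets of connected graph-level features. This gives necessary and sufficient conditions for the basis to be strictly more expressive at both levels. We also obtain such conditions for disconnected patterns, and show that strictness is undecidable for unrestricted parameters.

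## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than the Weisfeiler–Leman test 1-WL (Xu et al., 2019; Morris et al., 2019). A common remedy is to add subgraph counts (Bouritsas et al., 2023) or homomorphism counts (Barceló et al., 2021) to the input. To choose between such features, one would like to know which functions each choice makes available.

**A Parameter or Its Basis.** Both kinds of counts are *graph motif parameters*, that is, linear combinations of homomorphism counts. Jin et al. (2024, Theorem 4.1) compare injecting such a parameter $\Gamma$ with injecting all of its terms, its *basis*. They show that the basis is strictly more expressive if the terms are connected and at least two of them are not already expressed. The theorem does not say what either model can compute. Nor does it remain true if connectedness is simply dropped.

**Example 1.1.** Let $n=\mathsf{Hom}(K_1,G)$ and $\Gamma(G)=n^4\,\mathsf{Hom}(K_3,G)+\mathsf{Hom}(C_4,G)$. Neither term is expressed by 1-WL. But $\mathsf{Hom}(C_4,G)<n^4$, so division with remainder recovers both from $\Gamma(G)$ and $n$. The basis adds nothing to $\Gamma$. △

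**Injection at Node Level.** In that theorem, a feature is one number per graph. The architectures cited above instead give a number to every node, and message passing then combines these numbers with the graph structure. Jin et al. suggest that their arguments transfer to this setting. The direct analogue of their criterion, however, is false.

**Example 1.2.** Let $P$ be $K_4$ with a pendant edge, anchored at its cut vertex. Its anchored basis consists of $P$ and $K_4$, and 2-WL counts neither. If a node $v$ lies in $q(v)$ copies of $K_4$, then
$$\mathsf{Sub}(P,G,v)=q(v)(\deg v-3).$$
This determines $q(v)$ unless $\deg v=3$. In that case $q(v)=1$ if $v$ lies in three triangles, and $q(v)=0$ otherwise. Since 2-WL knows degrees and triangle counts, it recovers the whole basis from the subgraph count. △

We show that the criterion does hold for 2-connected patterns, which include the cycles and cliques used in practice. It follows from a complete description of the motif parameters that these features provide. The description also compares the basis with all such feature sets at once.

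**Example 1.3.** The *bull* is a triangle with pendant edges at two of its vertices. The anchored basis of $\mathsf{Sub}(C_5)$ contains a triangle with one pendant edge, anchored at a vertex of degree two. Multiplying this feature by the degree and summing over nodes counts homomorphisms from the bull. By our classification, no finite set of node-level subgraph counts of 2-connected patterns lets an MPNN do so, however large the patterns are. △

**Contributions.**

- At graph level, we classify the motif parameters expressed with any finite set of connected features. Strictness becomes a rank condition (Theorem 4.1).
- We determine, up to a constant factor, how many vectors of homomorphism counts can occur among indistinguishable graphs. This extends the strictness criterion to all induced subgraph counts, and to all subgraph counts of patterns without isolated vertices (Theorems 4.2 and 4.3).
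- Our main result is the classification at node level, for every $k$ (Theorem 4.6). It yields the node-level strictness criterion (Theorem 4.8).
- We show that no algorithm decides strictness for all graph motif parameters (Proposition 4.10).

## 2 Related Work

Without additional features, $k$-WL equivalence is equality of homomorphism counts from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). Building on Roberson (2022), Neuen (2024) showed that no other homomorphism count is expressed. In Roberson's terminology, this class of graphs is *homomorphism distinguishing closed*. Seppelt (2023) and Lanzinger and Barceló (2024) treat linear combinations, and Zhang et al. (2024) treat further architectures.

At graph level, the closest result is the theorem of Jin et al. (2024). Van Dobben de Bruyn et al. (2026) show that distinguishing closed classes are the closed sets of a $T_1$ topology, which covers the addition of finitely many individual homomorphism counts. Theorem 4.1 allows linear combinations as features. Its proof is a short extension of the product argument of Seppelt and of Jin et al. The use of blow-ups and disjoint unions to vary counts independently goes back to Erdős et al. (1979). Our undecidability proof follows the use of Hilbert's tenth problem in query determinacy (Kwiecień et al., 2022).

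At node level, Barceló et al. (2021) prove that 1-WL with homomorphism features identifies two graphs exactly when they have the same counts from *pattern trees*. This leaves the question of which other counts those counts determine. On the comparison of pattern sets they obtain partial results. We answer both questions for 2-connected patterns, for all $k$. Paolino et al. (2024) and Schönherr et al. (2026) separate count-enriched MPNNs from architectures that pass messages along patterns. We know of no earlier classification for node-level features. Our construction uses the graphs of Cai et al. (1992), analyzed through linear equations as in Roberson (2022).

## 3 Background

**Graphs and Counts.** Graphs are finite and simple, and $|F|$ is the number of vertices of $F$. A *block* is a connected graph with at least two vertices and no cut vertex. The blocks of a graph are its maximal subgraphs of this kind. We write $G+H$ for disjoint union and $G\times H$ for categorical product.

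We use the following standard facts (Lovász, 2012). The count $\mathsf{Hom}(F,G)$ is multiplicative over disjoint unions in $F$ and over categorical products in $G$. It is additive over disjoint unions in $G$ if $F$ is connected. The functions $\mathsf{Hom}(F,\cdot)$ of non-isomorphic graphs are linearly independent. Hence those of connected graphs are algebraically independent.

**Graph Motif Parameters.** A *graph motif parameter* is a finite rational combination $\Gamma=\sum_F\alpha_F\mathsf{Hom}(F,\cdot)$ (Curticapean et al., 2017). We identify it with the formal sum $\sum_F\alpha_FF$. Its support $\mathsf{Supp}(\Gamma)$ consists of the $F$ with $\alpha_F\ne0$, and $\Gamma$ is *connected* if all these graphs are. Its basis $\mathbb B_\Gamma$ is the set of their homomorphism counts. For a set $\mathbb A$ of parameters, $\mathbb B_{\mathbb A}$ is the union of the bases. We let $\mathsf{top}(\Gamma)$ be the sum of the terms with the most vertices, with $\mathsf{top}(0)=0$.

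An *anchored graph* has one marked vertex, and $\mathsf{Hom}(F,G,v)$ counts homomorphisms sending it to $v$. These functions are also linearly independent. An *anchored parameter* $\Gamma(G,v)$ is a finite rational combination of them in which every $F$ is connected. The notation above applies to anchored parameters too. Forgetting the anchors gives $\overline\Gamma(G)=\sum_v\Gamma(G,v)$.

Let $\mathsf{Inj}$ count injective homomorphisms. With or without anchors, $\mathsf{Hom}(P)=\sum_\rho\mathsf{Inj}(P/\rho)$, summed over partitions of $V(P)$. Möbius inversion shows that $\mathsf{Inj}(P)$ and its multiple $\mathsf{Sub}(P)$ are motif parameters. Their support consists of all loop-free quotients of $P$.

**Expressiveness.** We identify a model $\Psi$ with its indistinguishability relation $\equiv_\Psi$. It *expresses* a function that is constant on equivalence classes. It is *strictly more expressive* than another model if its relation is strictly finer. The model "$\Psi$ with $\mathbb A$" identifies two graphs if $\Psi$ does and all parameters in $\mathbb A$ agree on them.

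Following Jin et al., $\Psi$ is *strongly homomorphism expressive* if there is a class $\mathcal F$ such that:

1. $G\equiv_\Psi H$ if and only if $\mathsf{Hom}(F,G)=\mathsf{Hom}(F,H)$ for all $F\in\mathcal F$;
2. $\mathcal F$ contains the components of its members;
3. $\Psi$ expresses no $\mathsf{Hom}(F,\cdot)$ with $F\notin\mathcal F$.

We call the graphs in $\mathcal F$ *low* and all others *high*, ignoring anchors and colors. Every high graph has a high component. We write $\Gamma^+$ for the sum of the high terms of $\Gamma$, and $\mathbb A^+=\{\Gamma^+:\Gamma\in\mathbb A\}$.

**Weisfeiler–Leman with Node Features.** We use folklore $k$-WL with $k\ge1$. Two vertex-colored graphs are $k$-WL equivalent if and only if they receive equally many color-preserving homomorphisms from each colored graph of treewidth at most $k$ (Dvořák, 2010; see Lanzinger and Barceló, 2024, for labels). Colorings need not be proper. By Neuen (2024), $k$-WL is strongly homomorphism expressive, and "high" means treewidth greater than $k$.

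For a finite set $\mathbb A$ of anchored parameters, $\mathsf{WL}_k[\mathbb A]$ denotes $k$-WL run with initial colors $(\Gamma(G,v))_{\Gamma\in\mathbb A}$. In all node-level statements, "low" and "high" refer to $k$-WL.

## 4 The Gain from Injected Features

We state the results here and prove them in Appendix A.

### 4.1 It Is a Matter of Rank at Graph Level

Connected graph-level features provide only what follows from them by addition and multiplication.

**Theorem 4.1.** *Let $\Psi$ be strongly homomorphism expressive, and let $\mathbb A$ be a finite set of connected graph motif parameters. A graph motif parameter is expressed by $\Psi$ with $\mathbb A$ if and only if it is a polynomial in the members of $\mathbb A$ and the counts of low graphs.*

*Moreover, $\Psi$ with $\mathbb B_{\mathbb A}$ is strictly more expressive than $\Psi$ with $\mathbb A$ if and only if the number of high graphs in the supports exceeds $\dim\operatorname{span}\mathbb A^+$.*

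For one parameter, the last condition says that the support contains at least two high graphs. This case recovers the theorem of Jin et al.

### 4.2 It Persists for Disconnected Patterns

In Example 1.1, one parameter is large enough to store two counts. The next theorem says how much room this requires.

**Theorem 4.2.** *Let $\Psi$ be strongly homomorphism expressive, and let $Q_1,\dots,Q_m$ be non-isomorphic connected high graphs. There is an integer $q>0$ with the following property. For every power of two $s$, there are pairwise $\Psi$-equivalent graphs $G_t$ on $O(s)$ vertices, indexed by the integer vectors with $0\le t_i<s^{|Q_i|}$, such that*
$$\mathsf{Hom}(Q_i,G_t)=\mathsf{Hom}(Q_i,G_0)+q\,t_i\qquad(1\le i\le m).$$

Thus any graph-level feature vector with which $\Psi$ expresses these counts takes $\Omega(n^{|Q_1|+\dots+|Q_m|})$ values on graphs with at most $n$ vertices. The counts themselves take $O(n^{|Q_1|+\dots+|Q_m|})$ values, so the bound is optimal. Pattern counts take too few values to store their own basis.

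**Theorem 4.3.** *Let $\Gamma$ be a graph motif parameter, not necessarily connected. Suppose that either*

*(a) $\Psi$ is strongly homomorphism expressive and some graph in $\mathsf{top}(\Gamma^+)$ is connected, or*

*(b) $\Psi$ is $k$-WL and $\Gamma=\mathsf{Sub}(P,\cdot)$, where $P$ has no isolated vertices.*

*Then $\Psi$ with $\mathbb B_\Gamma$ is strictly more expressive than $\Psi$ with $\{\Gamma\}$ if and only if $\mathsf{Supp}(\Gamma)$ contains at least two high graphs.*

For $k$-WL, the criterion therefore holds for every induced subgraph count. Indeed, by inclusion–exclusion the support of $\mathsf{IndSub}(P,\cdot)$ contains $K_{|P|}$ and no larger graph. So either (a) applies or all terms are low.

### 4.3 It Has an Exact Description at Node Level

Let $T$ be a graph. A *decoration* $a$ assigns a finite multiset $a(u)$ of anchored parameters to each vertex $u$ of $T$. Put
$$T^a(G)=\sum_{h:T\to G}\ \prod_{u\in V(T)}\ \prod_{\Gamma\in a(u)}\Gamma(G,h(u)),$$
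where $h$ ranges over homomorphisms. As a formal sum, $T^a$ is obtained by gluing the decorations to $T$ at their anchors and expanding multilinearly. Let $\langle\mathbb A\rangle_k$ be the span of all $T^a$ with $T$ low and all decorations from $\mathbb A$.

It is easy to see that $\mathsf{WL}_k[\mathbb A]$ expresses all of $\langle\mathbb A\rangle_k$. Example 1.2 shows that it can express more. The following condition rules this out.

**Definition 4.4.** A finite set $\mathbb A$ of anchored parameters is *$k$-tame* if, for every $\Gamma\in\operatorname{span}\mathbb A$, all graphs in $\mathsf{top}(\Gamma^+)$ and in $\mathsf{top}(\overline\Gamma^{\,+})$ are blocks.

**Proposition 4.5.** *For every $k$, the following are $k$-tame:*

*(i) any finite set of linear combinations of anchored homomorphism counts of blocks;*

*(ii) any finite set of linear combinations of anchored subgraph and induced subgraph counts of blocks.*

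**Theorem 4.6 (Main theorem).** *Let $k\ge1$ and let $\mathbb A$ be $k$-tame. A graph motif parameter is expressed by $\mathsf{WL}_k[\mathbb A]$ if and only if it belongs to $\langle\mathbb A\rangle_k$.*

For homomorphism features, each $T^a$ is a single graph. Given a finite set $\mathcal P$ of anchored blocks, let $\mathcal T_k(\mathcal P)$ consist of the graphs obtained from low graphs by attaching copies of members of $\mathcal P$ at their anchors. The connected members of $\mathcal T_1(\mathcal P)$ are the pattern trees of Barceló et al.

**Corollary 4.7.** *The model $\mathsf{WL}_k[\mathcal P]$ expresses a graph motif parameter $f$ if and only if $\mathsf{Supp}(f)\subseteq\mathcal T_k(\mathcal P)$. In particular, $\mathcal T_k(\mathcal P)$ is homomorphism distinguishing closed. For another finite set $\mathcal P'$ of anchored blocks, $\mathsf{WL}_k[\mathcal P']$ is at least as expressive as $\mathsf{WL}_k[\mathcal P]$ if and only if $\mathcal P'$ contains every high member of $\mathcal P$.*

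### 4.4 It Is Larger for the Anchored Basis

We can now state the node-level counterpart of the theorem of Jin et al.

**Theorem 4.8.** *Let $\{\Gamma\}$ be $k$-tame. For instance, $\Gamma$ may be the anchored subgraph or induced subgraph count of any 2-connected pattern. Then $\mathsf{WL}_k[\mathbb B_\Gamma]$ is strictly more expressive than $\mathsf{WL}_k[\{\Gamma\}]$ if and only if $\mathsf{Supp}(\Gamma)$ contains at least two high anchored graphs.*

The gap cannot always be closed by counting more 2-connected patterns.

**Corollary 4.9.** *Let $F$ be $K_{k+2}$ with pendant edges at two distinct vertices. There is no $k$-tame $\mathbb A$ for which $\mathsf{WL}_k[\mathbb A]$ expresses $\mathsf{Hom}(F,\cdot)$. But $\mathsf{WL}_k[\mathbb B_{\mathsf{Sub}(P)}]$ expresses it for a suitable anchored block $P$. For $k=1$, one can take $P=C_5$.*

### 4.5 It Is Undecidable in General

The criterion of Theorem 4.3 has no effective extension to all parameters.

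**Proposition 4.10.** *Fix $k\ge1$. Given a graph motif parameter $\Gamma$, it is undecidable whether $k$-WL with $\mathbb B_\Gamma$ is strictly more expressive than $k$-WL with $\{\Gamma\}$.*

## 5 Discussion and Future Work

For connected features at graph level and tame features at node level, every expressible motif parameter has an explicit formula in the features and the low counts. The negative half of each classification applies to any architecture bounded by the corresponding test, whatever its depth or weights.

Two cases remain open. First, an anchored basis is usually not tame, so we separate it from the subgraph count without classifying everything it expresses. Second, features on edges or tuples would need a different construction, since ours relies on symmetry between single vertices.

## A Technical Details

### A.1 Theorems 4.1–4.3

The first lemma reduces both classifications to connected parameters.

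**Lemma A.1.** *Let $\approx$ be an equivalence relation such that $G\approx H$ implies $G+Z\approx H+Z$ for all $Z$. Every $\approx$-invariant graph motif parameter is a polynomial in connected $\approx$-invariant ones.*

*Proof.* Write the parameter as a polynomial $\Phi(x)$, where $x(G)$ lists the counts of finitely many non-isomorphic connected graphs. If $G\approx H$, then $\Phi(x(G)+x(Z))=\Phi(x(H)+x(Z))$ for all $Z$. By algebraic independence, this remains true with indeterminates in place of $x(Z)$. So $\Phi$ is invariant under translation by $x(G)-x(H)$.

Being a polynomial, $\Phi$ is invariant under the rational span of all such differences. It is therefore a polynomial in linear forms that vanish on this span. These forms are connected invariant parameters. ∎

In the rest of this subsection, $\Psi$ is strongly homomorphism expressive. By the identities in Section 3, $\equiv_\Psi$ is preserved by disjoint unions and categorical products.

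**Lemma A.2.** *Let $x(G)=(\mathsf{Hom}(Q_i,G))_{i\le m}$, where the $Q_i$ are non-isomorphic, connected and high. Then $L=\{x(G)-x(H):G\equiv_\Psi H\}$ contains $q\mathbb Z^m$ for some integer $q>0$.*

*Proof.* Disjoint unions and exchanging $G$ with $H$ show that $L$ is a group. Products show that it is closed under coordinatewise multiplication by every $x(Z)$. These vectors span $\mathbb Q^m$, so $\operatorname{span}L$ is closed under multiplication by each unit vector $e_i$. Since $Q_i$ is high, some vector in $L$ has nonzero $i$th coordinate. Hence every $e_i$ lies in $\operatorname{span}L$, and we clear denominators. ∎

*Proof of Theorem 4.1.* The stated polynomials are clearly expressed. Conversely, by Lemma A.1 it suffices to consider a connected expressed parameter $f$. Apply Lemma A.2 to the high graphs in the supports of $f$ and $\mathbb A$, and view $f^+$ and the members of $\mathbb A^+$ as linear forms on $\mathbb Q^m$.

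If $f^+\notin\operatorname{span}\mathbb A^+$, some vector of $q\mathbb Z^m$ is annihilated by $\mathbb A^+$ but not by $f^+$. A pair $G\equiv_\Psi H$ with this difference agrees on $\mathbb A$ but not on $f$, a contradiction. Thus a connected $f$ is expressed exactly when $f^+\in\operatorname{span}\mathbb A^+$. This proves the first statement.

The basis determines $\mathbb A$. So the two models coincide exactly when every high graph in the supports lies in $\operatorname{span}\mathbb A^+$, which proves the second statement. ∎

*Proof of Theorem 4.2.* By Lemma A.2, choose $H_i'\equiv_\Psi H_i$ with $x(H_i')-x(H_i)=qe_i$. The $b$-fold *blow-up* replaces each vertex by $b$ pairwise nonadjacent twins. It multiplies $\mathsf{Hom}(F,\cdot)$ by $b^{|F|}$ and therefore preserves $\equiv_\Psi$.

Let $s=2^r$. Form $G_t$ as the following disjoint union. For each $i$ and each $0\le l<r$, take $2^{|Q_i|}-1$ graphs, each the $2^l$-fold blow-up of $H_i$ or $H_i'$. Use $H_i'$ as many times as the $l$th digit of $t_i$ in base $2^{|Q_i|}$. The resulting graphs are equivalent, have $O(s)$ vertices, and have the required counts. ∎

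*Proof of Theorem 4.3.* If there is at most one high term, $\Psi$ and $\Gamma$ determine it. So suppose there are at least two, and let $d$ be the number of vertices of the graphs in $\mathsf{top}(\Gamma^+)$.

**Claim 1.** *Suppose $F_1,\dots,F_r\in\mathsf{Supp}(\Gamma)$, and each $F_i$ has a high component $Q_i$ that is not a component of any $F_j$ with $j<i$. If $\sum_i|Q_i|>d$, then the basis is strictly more expressive.*

*Proof of claim.* Apply Theorem 4.2 to all high components of graphs in the support. Keep only the vectors $t$ that vanish outside the coordinates of $Q_1,\dots,Q_r$. Add one fixed large clique to every $G_t$, so that all relevant counts are positive.

Now $\mathsf{Hom}(F_i,G_t)$ depends only on $t_1,\dots,t_i$ and is strictly increasing in $t_i$. Hence the basis distinguishes all these $s^{\sum_i|Q_i|}$ graphs. The low part of $\Gamma$ is constant on them. The high part has absolute value $O(s^d)$ and a fixed denominator. So $\Gamma$ takes $O(s^d)$ values, and for large $s$ it agrees on two of the graphs. ◁

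In case (a), let $F_2=Q_2$ be a connected graph in $\mathsf{top}(\Gamma^+)$. Let $F_1$ be any other high graph in the support, with a high component $Q_1$. Since $|F_1|\le d$ and $F_1\not\simeq Q_2$, the graph $Q_2$ is not a component of $F_1$. Claim 1 applies.

In case (b), we may assume that a graph in $\mathsf{top}(\Gamma^+)$ has components $D_1,\dots,D_r$ with $r\ge2$. Each has at least two vertices. Order them so that $D_1$ is a largest high component. Let $Q_i$ be obtained by identifying one vertex from each of $D_1,\dots,D_i$. Then $F_i=Q_i+D_{i+1}+\dots+D_r$ is a loop-free quotient of $P$.

The $Q_i$ are high and strictly increase in size, so $Q_i$ is not a component of an earlier $F_j$. High graphs have at least three vertices, so
$$\sum_i|Q_i|\ge3(r-1)+(d-r+1)>d.$$
Claim 1 applies again. ∎

### A.2 Propositions 4.5 and 4.10

From now on $k$ is fixed. We recall the Cai–Fürer–Immerman graphs of a block $B$. Fix an edge $e_0$. For a vertex $u$, let $\mathsf{Ev}(u)$ be the set of even-weight vectors over $\mathbb F_2$ indexed by the edges at $u$. For $t\in\{0,1\}$, the graph $Y^t(B)$ has vertices $(u,a)$ with $a\in\mathsf{Ev}(u)$. Two vertices $(u,a)$ and $(v,b)$ are adjacent if
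$$uv\in E(B)\quad\text{and}\quad a(uv)+b(uv)=t\cdot[uv=e_0].$$

If $B$ is high, then $\mathsf{Hom}(J,Y^0(B))=\mathsf{Hom}(J,Y^1(B))$ for all low $J$ (Neuen, 2024, Theorem 4.2 and Lemma 4.4). Neuen places the twist at a vertex. Flipping coordinate $e_0$ at one end of $e_0$ turns our version into his.

For a homomorphism $\psi:J\to B$, let $L^t(J,\psi)$ count its *lifts*: the homomorphisms $J\to Y^t(B)$ whose first coordinate is $\psi$. The next lemma collects standard facts about lifts (cf. Roberson, 2022).

**Lemma A.3.** *We have $L^0>0$ and $L^1\in\{0,L^0\}$. Moreover:*

*(i) If $B$ is high and $J$ is low, then $L^1=L^0$.*

*(ii) If $|E(J)|\le|E(B)|$, then $L^1=0$ if and only if $\psi$ becomes an isomorphism after deleting the isolated vertices of $J$.*

*Proof.* Lifts are the solutions of a linear system over $\mathbb F_2$, with a parity equation for each vertex of $J$ and an adjacency equation for each edge. Only the right-hand side depends on $t$, and it vanishes for $t=0$. This gives the first statement. In particular $L^1\le L^0$ for every $\psi$. In case (i) the sums over $\psi$ agree, so all terms agree.

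For (ii), suppose $L^1=0$. Then the equations of some vertex set $U$ and edge set $S$ sum to $0=1$. Thus, for a vertex $p$ of $J$ and an edge $e$ at $\psi(p)$, the number of edges of $S$ at $p$ that map to $e$ is odd exactly when $p\in U$. Summing over $p\in\psi^{-1}(u)$ gives
$$|S\cap\psi^{-1}(e)|\equiv|U\cap\psi^{-1}(u)|\pmod 2\qquad\text{whenever }u\in e.$$
The left side is odd for $e_0$. Since $B$ is connected, all these numbers are odd. So every edge of $B$ has a preimage, which is unique because $|E(J)|\le|E(B)|$. For each $u$, a vertex of $U\cap\psi^{-1}(u)$ meets the preimages of all edges at $u$. This gives the isomorphism. Conversely, the equations of an isomorphic copy of $B$ sum to $0=1$. ∎

*Proof of Proposition 4.5.* Case (i) is immediate. In case (ii), every $\Gamma$ in the span is a combination of counts $\mathsf{Inj}(P)$ of anchored blocks. For induced counts this follows by inclusion–exclusion, since adding edges to a block gives a block.

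Suppose a graph $F_0$ in $\mathsf{top}(\Gamma^+)$ has a cut vertex. Choose a high block $B$ of $F_0$, and let $\pi(p)$ be the vertex of $B$ nearest to $p\in V(F_0)$. Form $Z^t$ from $Y^t(B)$ by attaching, at each vertex $(u,a)$, a private copy of the branch $F_0[\pi^{-1}(u)]$ at its vertex $u$. There is a natural projection $Z^t\to F_0$.

Let $\omega^t(F)$ count the homomorphisms $F\to Z^t$ whose projection preserves the anchor and covers every edge of $F_0$. Extend $\omega^t$ linearly to formal sums. Both conditions depend only on the image and the position of the anchor. So Möbius inversion shows that $\omega^t(\mathsf{Inj}(P))$ counts the injective homomorphisms of this kind. An injective image of a block lies within $Y^t(B)$ or within one branch, and cannot cover all edges of $F_0$. Therefore $\omega^0(\Gamma)=\omega^1(\Gamma)=0$.

We now evaluate $\omega^0-\omega^1$ term by term. Fix a projection $\psi:F\to F_0$ that preserves the anchor and covers all edges. Let $J$ arise from $F$ by contracting the edges not mapped into $E(B)$. Exactly $L^t(J,\pi\psi)$ homomorphisms $F\to Z^t$ project to $\psi$.

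- If $F$ is low, so is its minor $J$, and the difference vanishes by Lemma A.3(i).
- If $F$ is high and in the support, then $|F|\le|F_0|$, so $\psi$ is an isomorphism. In that case $J\simeq B$, and the difference is positive by Lemma A.3(ii).

Only $F_0$ contributes, so $\omega^0(\Gamma)\ne\omega^1(\Gamma)$. This is a contradiction. The same argument without anchors applies to $\overline\Gamma$. ∎

*Proof of Proposition 4.10.* It is undecidable whether a nonzero $p\in\mathbb Z[z_1,\dots,z_m]$ has an integer root (Matiyasevich, 1970). Let $K=K_{k+2}$, let $\Delta$ bound the degrees in $Y^0(K)$ and $Y^1(K)$, and put $M=\Delta+2m$.

For $1\le i\le2m$, let $\pi_i$ be the polynomial of degree at most $M$ that equals $1$ at $\Delta+i$ and $0$ at the other points of $\{0,\dots,M\}$. It takes integer values on all integers. The parameter $n_i(G)=\sum_v\pi_i(\deg v)$ is a combination of homomorphism counts of stars. Define
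$$f=p(n_1-n_2,\dots,n_{2m-1}-n_{2m}),\qquad\Gamma=f\cdot\mathsf{Hom}(K,\cdot).$$
Disjoint unions of stars $K_{1,\Delta+i}$ realize every integer vector as the argument of $p$, so $f\ne0$. The support of $\Gamma$ consists of graphs $K+S$ with $S$ a forest.

If $p$ has no integer root, then $f$ never vanishes. Since $k$-WL expresses $f$, it recovers $\mathsf{Hom}(K,\cdot)$ from $\Gamma$, and hence the whole basis.

If $p$ has a root, let $Z$ be a union of such stars that realizes it. The graphs $Y^0(K)+Z$ and $Y^1(K)+Z$ are $k$-WL equivalent, and $\Gamma$ vanishes on both. By Lemma A.3 their counts of $K$ differ, while their forest counts are equal and positive. So the basis distinguishes them. ∎

### A.3 Theorem 4.6

The graph-level proof compensates a change in one component by a change in another. Node-level features detect such compensation, so we need graphs in which counts change uniformly over whole color classes. We first construct a family of such graphs whose count vectors fill a constant fraction of their bounding box. Density then turns expressibility into a polynomial identity. Finally, we read the form of the parameter from this identity.

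We begin with the easy direction, which extends Theorem 1 of Barceló et al. (2021).

**Lemma A.4.** *Two graphs are $\mathsf{WL}_k[\mathbb A]$-equivalent if and only if they agree on $\langle\mathbb A\rangle_k$. The space $\langle\mathbb A\rangle_k$ is an algebra generated by connected parameters, and it depends only on $\operatorname{span}\mathbb A^+$.*

*Proof.* Color each node by its feature vector. Each $T^a$ is a weighted sum of the counts of colored versions of $T$, with weights depending only on the colors. Conversely, only finitely many colors occur in two given graphs. On these, the indicator of each color is a polynomial in the features. So on both graphs, each colored count of $T$ equals the same combination of parameters $T^a$. The first statement follows from the homomorphism characterization of $k$-WL.

Disjoint union of decorated graphs corresponds to multiplication, which gives the second statement. For the third, $T^a$ is multilinear in the decorations, and gluing a low anchored graph to $T$ keeps it low. ∎

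**A dense family of graphs.** Fix a finite color set $\mathcal C$ and an integer $D\ge2$. Let $\mathcal B$ be the set of $\mathcal C$-colored blocks with at most $D$ vertices, up to color-preserving isomorphism. Give $\beta\in\mathcal B$ the *weight* $w(\beta)=|\beta|-1$. Homomorphisms between colored graphs preserve colors.

Call a colored graph $G$ *homogeneous* if all $|\mathcal C|$ color classes have the same size $N>0$, and its automorphisms are transitive on each class. Put
$$x_\beta(G)=\mathsf{Hom}(\beta,G)/N.$$
This is the number of homomorphisms sending any given vertex of $\beta$ to any given node of the same color. In particular, it is an integer.

**Lemma A.5.** *For every power of two $s$, there is a family $\mathcal G_s$ of homogeneous graphs on a common colored vertex set such that:*

*(i) $x_\beta(G)=O(s^{w(\beta)})$ for all $G\in\mathcal G_s$ and $\beta\in\mathcal B$;*

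*(ii) the vectors $x(G)$ take $\prod_{\beta}s^{w(\beta)}$ distinct values;*

*(iii) members that agree on $x_\beta$ for all low $\beta\in\mathcal B$ have equal counts from all low colored graphs.*

*The constant in (i) depends only on $\mathcal C$ and $D$.*

*Proof.* A *gadget* $i$ consists of a type $\beta_i\in\mathcal B$, a multiplicity $m_i\ge1$, and a twist $t_i\in\{0,1\}$. If $B$ is the graph underlying $\beta_i$, put
$$X_i=\mathbb Z_3^{V(B)}\times[m_i]\times\prod_{u\in V(B)}\mathsf{Ev}(u).$$
Let $e_u$ denote the unit vectors of $\mathbb Z_3^{V(B)}$. For each ordered edge $(u,v)$ of $B$, write $(\lambda,j,a)\to_{uv}(\lambda',j',a')$ if
$$\lambda-e_u=\lambda'-e_v\quad\text{and}\quad(u,a_u)\text{ is adjacent to }(v,a'_v)\text{ in }Y^{t_i}(B).$$
The reverse of $\to_{uv}$ is $\to_{vu}$. For a related pair, $\lambda'-\lambda$ is nonzero and determines $(u,v)$.

A finite list of gadgets defines a graph on $\mathcal C\times\prod_iX_i$, colored by the first coordinate. The nodes $(c,\xi)$ and $(c',\xi')$ are adjacent if $\xi$ and $\xi'$ differ in exactly one coordinate $i$, and $\xi_i\to_{uv}\xi_i'$ for an edge of $\beta_i$ whose ends $u,v$ have colors $c,c'$. The maximum degree is at most $\sum_i|X_i|=O(\sum_im_i)$.

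**Claim 2.** *This graph is homogeneous.*

*Proof of claim.* It suffices to show that the permutations of $X_i$ preserving every $\to_{uv}$ act transitively. They include the translations of $\lambda$ and the permutations of $[m_i]$.

Next take $\mu\in\mathbb Z_3^{V(B)}$ and an element $z$ of the binary cycle space of $B$. For every $u$, add the restriction of $z$ to $a_u$ at all points with $\lambda=\mu+e_u$. For a pair with $\lambda-e_u=\lambda'-e_v$, the bits $a_u(uv)$ and $a'_v(uv)$ change by the same amount. So every $\to_{uv}$ is preserved.

At a given point $(\lambda,j,a)$, the choice $\mu=\lambda-e_u$ changes only $a_u$. Every vector of $\mathsf{Ev}(u)$ is the restriction of some $z$: pair up its edges, and close each pair by a path in the connected graph $B-u$. Hence we can change each $a_u$ arbitrarily. ◁

**Claim 3.** *Let $G^0,G^1$ arise from lists that differ only in that $t_i=0$ in the first and $t_i=1$ in the second. Write $\beta=\beta_i$, and let $F$ be a connected colored graph. Then $\mathsf{Hom}(F,G^0)=\mathsf{Hom}(F,G^1)$ if*

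*(a) $F$ is low and $\beta$ is high, or*

*(b) $|E(F)|\le|E(\beta)|$ and $F\not\simeq\beta$.*

*Moreover, $x_\beta(G^0)-x_\beta(G^1)=\gamma_\beta\,m_i^{w(\beta)}$, where $\gamma_\beta>0$ depends only on $\beta$.*

*Proof of claim.* A homomorphism from $F$ is given by a map $V(F)\to\prod_lX_l$. Its *skeleton* consists of all its data except the $a$-components in $X_i$. Fix the skeleton of a homomorphism to $G^0$ or $G^1$. Let $\lambda(p)$ be the $\lambda$-component of $p\in V(F)$ in $X_i$, and let $E_i$ be the set of edges along which $\lambda$ changes. Each $pq\in E_i$ determines an ordered edge $(u,v)$ of $B$ by $\lambda(p)-e_u=\lambda(q)-e_v$.

A choice of $a$-components completes the skeleton to a homomorphism to $G^t$ exactly when:

- $a(p)=a(q)$ for every edge $pq\notin E_i$;
- $(u,a_u(p))$ and $(v,a_v(q))$ are adjacent in $Y^t(B)$ for every $pq\in E_i$.

Contract the edges outside $E_i$ to obtain a minor $F'$ of $F$, on which $\lambda$ is still defined. Let $J$ have vertex set $V(F')\times V(B)$, with an edge $(p,u)(q,v)$ for each $pq\in E_i$ as above. Put $\psi(p,u)=u$. The number of completions is then $L^t(J,\psi)$.

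The value $\lambda(p)-e_u$ is constant on each component of $J$. So each component projects injectively into $F'$. Hence $J$ is low if $F$ is, and Lemma A.3(i) gives (a).

Now suppose $|E(F)|\le|E(B)|$ and the two numbers of completions differ. Since $|E(J)|\le|E_i|$, Lemma A.3(ii) shows that $E_i=E(F)$ and that $J$ is a copy of $B$ together with isolated vertices. This copy projects isomorphically onto $F$. We obtain an isomorphism $\sigma:F\to\beta$, which preserves colors by the definition of adjacency. This gives (b).

For $F=\beta$, the skeletons that contribute to the difference are therefore given by the following independent choices:

- an automorphism $\sigma$ and a vector $\mu$, with $\lambda(p)=\mu+e_{\sigma(p)}$;
- an element of $[m_i]$ for each vertex;
- one point of each $X_l$ with $l\ne i$, shared by all vertices.

Distinct choices give distinct skeletons. For each of them $L^1=0$, and $L^0$ is a positive number $\ell_B$ depending only on $B$. Dividing by $N=\prod_l|X_l|$ gives
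$$x_\beta(G^0)-x_\beta(G^1)=\frac{|\mathrm{Aut}(\beta)|\,3^{|B|}\,m_i^{|B|}\,\ell_B}{|X_i|}=\gamma_\beta\,m_i^{|B|-1}.\qquad◁$$

Let $s=2^r$. For every $\beta\in\mathcal B$ and $0\le l<r$, take $2^{w(\beta)}-1$ gadgets of type $\beta$ and multiplicity $2^l$. The multiplicities sum to $O(s)$, so the maximum degree is $O(s)$. This gives (i).

Given integers $0\le\tau_\beta<s^{w(\beta)}$, let $\delta_{\beta,l}$ be the $l$th digit of $\tau_\beta$ in base $2^{w(\beta)}$. Twist the first $\delta_{\beta,l}$ gadgets of type $\beta$ and multiplicity $2^l$. Call the resulting graph $G_\tau$, and let $\mathcal G_s$ consist of all these graphs. The sum of $m_i^{w(\beta)}$ over the twisted gadgets of type $\beta$ is $\tau_\beta$.

If $\tau\ne\tau'$, choose a $\beta$ with fewest edges such that $\tau_\beta\ne\tau'_\beta$. Pass from $G_\tau$ to $G_{\tau'}$ one twist at a time. By Claim 3(b), only gadgets of type $\beta$ affect $x_\beta$ along the way, so
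$$x_\beta(G_\tau)-x_\beta(G_{\tau'})=\gamma_\beta(\tau'_\beta-\tau_\beta)\ne0.$$
This proves (ii).

If $\tau$ and $\tau'$ differ at a low type, choose $\beta$ with fewest edges among the low types where they differ. The same formula holds, since high gadgets have no effect by Claim 3(a). Thus graphs that agree on all low coordinates differ only in high gadgets. Claim 3(a), applied to each component of a low colored graph, gives (iii). ∎

**From density to polynomial identities.** We now treat the $x_\beta$ as variables of weight $w(\beta)$. The *leading form* of a polynomial is its part of largest weighted degree.

**Lemma A.6.** *Let $y_1,\dots,y_r\in\mathbb Q[x]$ have leading forms that are linearly independent linear forms. Suppose that, for every $s$, a polynomial $\phi$ takes equal values at any two points of $x(\mathcal G_s)$ at which all $y_j$ agree. Then the leading form of $\phi$ is a polynomial in the leading forms of the $y_j$.*

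*Proof.* Choose variables $y_{r+1},\dots,y_n$ that complete the leading forms to a basis of all linear forms. Each member of this basis involves variables of a single weight. So the weighted degrees $w_j$ of the $y_j$ are the weights $w(\beta)$ in some order. The non-leading terms of $y_j$ involve only variables of weight less than $w_j$. By induction on weight, every $x_\beta$ is a polynomial in $y_1,\dots,y_n$. In particular, the map $y$ is injective and $\phi=\Phi(y)$ for some polynomial $\Phi$. We may scale the $y_j$ to have integer coefficients.

By Lemma A.5(i) and (ii), the set $S=y(x(\mathcal G_s))$ lies in an integer box with side lengths $\Theta(s^{w_j})$. It occupies a fraction of this box that is bounded below independently of $s$.

Fix $j>r$. On each line in direction $j$, the polynomial $\Phi$ is constant on the points of $S$. If there are more than $\deg\Phi$ such points, then $\partial_j\Phi$ vanishes on the line. The points of $S$ on all other lines form an $O(1/s)$ fraction of the box. So for large $s$, the derivative $\partial_j\Phi$ vanishes on a fraction of the box that is bounded below. By the Schwartz–Zippel bound, a fixed nonzero polynomial vanishes on only an $O(1/s)$ fraction. Hence $\partial_j\Phi=0$.

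Thus $\phi\in\mathbb Q[y_1,\dots,y_r]$. The leading forms of the $y_j$ are algebraically independent. Substituting them into the part of $\Phi$ of largest weighted degree therefore gives the leading form of $\phi$. ∎

**Reading off the parameter.** Let $\mathbb A$ be $k$-tame. By Lemma A.4 we may assume $\mathbb A=\mathbb A^+$. Choose a basis $(\Gamma^i)$ of $\operatorname{span}\mathbb A$ such that the $\mathsf{top}(\Gamma^i)$ are linearly independent. Any basis adapted to the filtration by number of vertices will do. Choose a basis $(\Theta^j)$ of $\{\overline\Gamma:\Gamma\in\operatorname{span}\mathbb A\}$ in the same way. By tameness, all $\mathsf{top}(\Gamma^i)$ and $\mathsf{top}(\Theta^j)$ are combinations of high blocks.

**Lemma A.7.** *Let $f$ be a connected parameter expressed by $\mathsf{WL}_k[\mathbb A]$, whose largest graphs have $d\ge2$ vertices. Then $\mathsf{top}(f)$ is a linear combination of $d$-vertex terms of the following kinds:*

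1. *low blocks;*
2. *parameters $\mathsf{top}(\Theta^j)$;*
3. *parameters $T^a$ whose graphs have at least two blocks, with $T$ connected and low, and with decorations among the $\mathsf{top}(\Gamma^i)$.*

*Proof.* Take $|\mathcal C|=d+2$, fix $c_0\in\mathcal C$, and let $D$ bound the sizes of all graphs in $f$ and $\mathbb A$. For a connected graph $F$ with at most $D$ vertices, define
$$\widehat F=\sum_{\kappa:V(F)\to\mathcal C}\ \prod_{B\text{ block of }F}x_{(B,\kappa|_B)}.$$
If $F$ is anchored, let $F_c$ be the same sum over the colorings that give the anchor color $c$. Extend both notations linearly. These polynomials are weighted homogeneous of degree $|F|-1$. In a homogeneous graph, we can count homomorphisms by extending them one block at a time. This gives
$$f(G)=N\,\widehat f(x(G)),\qquad\Gamma(G,v)=\Gamma_c(x(G))\quad\text{for every node }v\text{ of color }c.\tag{1}$$

We use two observations about these polynomials. First, let $|F|\ge2$ and let $\kappa$ be injective. Then the monomial of $(F,\kappa)$ determines this colored graph among all connected colored graphs. Indeed, its weighted degree gives the number of vertices, which equals the number of colors used, and the colors specify how the blocks are glued. So these monomials never cancel in a formal sum of distinct graphs. The same holds for the polynomials $F_c$, where the color $c$ identifies the anchor.

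Second, let $P$ be an anchored block. Let $n_P(v)$ count the isomorphisms from $P$ to $B$ that send the anchor to $v$. The coefficient of $x_{(B,\kappa)}$ in the linear form $P_c$ is
$$\frac1{|\mathrm{Aut}(B,\kappa)|}\sum_{v\in V(B)}n_P(v)\,[\kappa(v)=c].\tag{2}$$

Let $\mathcal V$ be the span of the high anchored blocks with at most $D$ vertices. Extend the $\mathsf{top}(\Gamma^i)$ to a basis $\mathcal E$ of $\mathcal V$ by adding single anchored blocks. Call the added elements *foreign*.

**Claim 4.** *The following linear forms are linearly independent: $R_c-R_{c_0}$ for $R\in\mathcal E$ and $c\ne c_0$, together with $\widehat B$ for the high unanchored blocks $B$ with at most $D$ vertices.*

*Proof of claim.* Suppose first that $\sum_c(U^c)_c=0$ with $U^c\in\mathcal V$. Let $\alpha_c(B,v)$ be the coefficient in $U^c$ of $B$ anchored at $v$. By (2),
$$\sum_{v\in V(B)}|\mathrm{Aut}(B,v)|\,\alpha_{\kappa(v)}(B,v)=0\qquad\text{for all }B,\kappa.$$
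Changing $\kappa$ at a single vertex shows that $U^c$ does not depend on $c$.

A relation among the stated forms can be written as $\sum_c(W^c+S)_c=0$. Here the $W^c$ come from the differences and satisfy $\sum_cW^c=0$. The element $S$ comes from the forms $\widehat B$, with an arbitrary anchor chosen in each $B$. By the previous paragraph the $W^c$ are all equal, and hence zero. Finally, the forms $\widehat B$ are nonzero and involve disjoint sets of variables. ◁

Apply Lemma A.6 to $\phi=\widehat f$, with the following polynomials as the $y_j$:
$$x_\beta\ \ (\beta\text{ low}),\qquad\Gamma^i_c-\Gamma^i_{c_0}\ \ (c\ne c_0),\qquad\widehat{\Theta^j}.$$
Their leading forms are
$$x_\beta,\qquad\mathsf{top}(\Gamma^i)_c-\mathsf{top}(\Gamma^i)_{c_0},\qquad\widehat{\mathsf{top}(\Theta^j)}.\tag{3}$$
These are linear by tameness, and independent by Claim 4.

To check the remaining hypothesis, suppose two members of $\mathcal G_s$ agree on all $y_j$. For each $\Gamma\in\mathbb A$, they agree on the differences $\Gamma_c-\Gamma_{c_0}$ and on the sum $\sum_c\Gamma_c$, and hence on every $\Gamma_c$. By (1), the feature vector of a node is the same function of its color in both graphs. By Lemma A.5(iii), the graphs then agree on every $T^a\in\langle\mathbb A\rangle_k$. Their underlying uncolored graphs are therefore $\mathsf{WL}_k[\mathbb A]$-equivalent and agree on $f$. Since they have the same $N$, they agree on $\widehat f$.

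Put $g=\mathsf{top}(f)$. We conclude that $\widehat g$ lies in the ring $\mathcal L$ generated by the forms (3). Split $g=g'+g''$, where $g'$ consists of the blocks and $g''$ of the graphs with a cut vertex. Then $\widehat{g'}$ is the linear part of $\widehat g$. Since $\mathcal L$ is generated by linear forms, it contains both $\widehat{g'}$ and $\widehat{g''}$.

In particular, $\widehat{g'}$ is a linear combination of those forms in (3) that have weight $d-1$. Average this identity over all permutations of $\mathcal C$. The differences average to zero, low variables remain low, and the other terms are unchanged. Comparing high variables shows that $g'$ is a combination of terms of kinds 1 and 2.

It remains to treat $g''$. If a vector $z\in\mathbb Q^{\mathcal B}$ is annihilated by all forms in (3), then the directional derivative $\partial_z\widehat{g''}$ is zero. We use two choices of $z$.

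**Claim 5.** *For every $F\in\mathsf{Supp}(g'')$, each high block of $F$ contains exactly one cut vertex of $F$.*

*Proof of claim.* It contains at least one. Suppose a high block $B$ contains two, $u$ and $u'$. Color $F$ injectively, leaving two colors $c,c'$ unused. Let $\beta_{00}$ be the resulting colored block $B$. Obtain $\beta_{10}$ by recoloring $u$ with $c$, obtain $\beta_{01}$ by recoloring $u'$ with $c'$, and obtain $\beta_{11}$ by doing both. Put
$$z=e_{\beta_{00}}-e_{\beta_{10}}-e_{\beta_{01}}+e_{\beta_{11}}.$$
These four colored blocks have no nontrivial automorphisms, and each summand in (2) depends on the color of only one vertex. So every $P_c$ annihilates $z$, for every color. The low variables do as well. Hence $\partial_z\widehat{g''}=0$.

Let $M$ be the product of the variables of the other blocks of $F$, in the original coloring. The monomial $Mx_{\beta_{00}}$ occurs in $\widehat{g''}$, by the first observation. Since $M$ uses the original colors of $u$ and $u'$, each of $Mx_{\beta_{10}}$, $Mx_{\beta_{01}}$ and $Mx_{\beta_{11}}$ uses more than $d$ colors. None of these occurs. So $M$ has a nonzero coefficient in $\partial_z\widehat{g''}$, a contradiction. ◁

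By Claim 5, each graph in $g''$ is a connected low graph, possibly a single vertex, with high blocks attached. Expand the attached blocks in the basis $\mathcal E$. This represents $g''$ as a combination of terms $T^a$ with decorations from $\mathcal E$, each having $d$ vertices and at least two blocks. Write
$$g''=g^{(0)}+\dots+g^{(I)},$$
where $g^{(l)}$ collects the terms with exactly $l$ foreign decorations, counted with multiplicity. Choose such a representation with $I$ minimal. We show that $I=0$.

For a foreign $R$, define an anchored parameter $h^R$ as follows. For every term and every occurrence of $R$ in it, delete that occurrence and place the anchor at the vertex that carried it. Sum the results, keeping the coefficients. Every graph in $h^R$ has at least one block.

Fix distinct colors $c,c'$. By Claim 4, there is a vector $z$ that vanishes on low coordinates, is annihilated by all $\widehat B$, and satisfies
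$$R_c(z)=1,\qquad R_{c'}(z)=-1,\qquad R'_b(z)=0\ \text{ for all other }(R',b)\in\mathcal E\times\mathcal C.$$
Indeed, Claim 4 lets us prescribe the differences between these values. The conditions $\widehat B(z)=0$ then force $\sum_bR'_b(z)=0$ for every $R'\in\mathcal E$, which fixes the values as stated.

As $R$ is foreign, all forms in (3) annihilate $z$. In $\widehat{T^a}$, a decoration $R'$ at a vertex of color $b$ contributes the factor $R'_b$. The product rule therefore gives
$$0=\partial_z\widehat{g''}=h^R_c-h^R_{c'}.$$
Every monomial of $h^R_{c'}$ uses the color $c'$. If $h^R\ne0$, color one of its graphs injectively, giving the anchor color $c$ and avoiding $c'$. The resulting monomial occurs in $h^R_c$ but not in $h^R_{c'}$. Hence $h^R=0$.

Now glue $R$ back to the anchor of $h^R$, forget the anchor, and sum over all foreign $R$. Each term is recovered once for every foreign decoration it has, so $\sum_l l\,g^{(l)}=0$. If $I>0$, this expresses $g^{(I)}$ through terms with fewer foreign decorations, contrary to minimality. Thus $I=0$, and $g''$ is a combination of terms of kind 3. ∎

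*Proof of Theorem 4.6.* By Lemma A.4, all members of $\langle\mathbb A\rangle_k$ are expressed. That lemma also shows that equivalence is preserved by adding a common disjoint graph, since connected parameters are additive. By Lemma A.1, it suffices to prove that every connected expressed $f$ lies in $\langle\mathbb A\rangle_k$.

We use induction on the largest number $d$ of vertices in its support. If $d\le1$, then $f$ is a multiple of $K_1$. Otherwise, take the expression for $\mathsf{top}(f)$ from Lemma A.7. Replace every $\mathsf{top}(\Gamma^i)$ by $\Gamma^i$, and every $\mathsf{top}(\Theta^j)$ by $\Theta^j$. The result is a connected parameter $f'\in\langle\mathbb A\rangle_k$ with $\mathsf{top}(f')=\mathsf{top}(f)$. Then $f-f'$ is connected and expressed, and its graphs have fewer than $d$ vertices. By induction it lies in $\langle\mathbb A\rangle_k$, and so does $f$. ∎

### A.4 Corollary 4.7, Theorem 4.8 and Corollary 4.9

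For a high anchored block $P$, let $P^*$ be the unanchored graph obtained by attaching a pendant edge at the anchor. The graph $P^*$ determines $P$, since it has one high block and one cut vertex.

*Proof of Corollary 4.7.* The space $\langle\mathcal P\rangle_k$ is the span of $\mathcal T_k(\mathcal P)$. The first two statements follow from Theorem 4.6, Lemma A.4 and linear independence.

If $\mathcal P'$ contains all high members of $\mathcal P$, then $\mathcal T_k(\mathcal P)\subseteq\mathcal T_k(\mathcal P')$. If a high $P\in\mathcal P$ is missing from $\mathcal P'$, then $P^*$ lies in $\mathcal T_k(\mathcal P)$ but not in $\mathcal T_k(\mathcal P')$. ∎

*Proof of Theorem 4.8.* The basis determines $\Gamma$ at every node, so it is at least as expressive. If there is at most one high term, the two models coincide by Lemma A.4. Suppose there are at least two. We apply Lemma A.7 with $\mathbb A=\{\Gamma^+\}$.

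Assume first that $\mathsf{top}(\Gamma^+)$ contains distinct anchored blocks $P$ and $Q$. The model with the basis expresses $P^*$. In Lemma A.7, the only term whose graphs consist of one edge block and one high block is $K_2$ with the single decoration $\mathsf{top}(\Gamma^+)$. This term contains $Q^*$ as well as $P^*$, so $P^*$ is not a multiple of it. Hence $\mathsf{WL}_k[\{\Gamma\}]$ does not express $P^*$.

Otherwise, $\mathsf{top}(\Gamma^+)$ is a multiple of one anchored block $P$, and $\mathsf{top}(\overline\Gamma^{\,+})$ is a multiple of $\overline P$. The support also contains a high graph $F$ with $|F|<|P|$, and the model with the basis expresses $\overline F$. Every high graph occurring in a term of Lemma A.7 contains a copy of $P$. So $\mathsf{WL}_k[\{\Gamma\}]$ does not express $\overline F$. ∎

*Proof of Corollary 4.9.* In every graph occurring in a term of Lemma A.7, each high block contains at most one cut vertex. The clique in $F$ is high and contains two. Thus no $k$-tame set expresses $F$.

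For the second statement, choose two vertices $u,v$ of $K_{k+2}$. Obtain $P$ by adding a path $u,p,q,v$ through two new vertices, and anchor it at $v$. This is a block. Identifying $q$ with $u$ gives a quotient consisting of $K_{k+2}$ and a pendant edge at $u$, anchored at $v$. Decorating one end of $K_2$ with this quotient gives $F$. For $k=1$, the same anchored quotient arises from $C_5$, with vertices $1,\dots,5$ and anchor $4$, by identifying $1$ and $3$. ∎
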